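# The Minimax Compromise Between Logistic Regression and Normal Discrimination for Randomly Tilted Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

An unknown log-concave density on $\mathbb R^p$ is to be distinguished from its exponential tilt in a random direction, uniform after standardization, using $n$ labeled cases. The separation and the class probabilities are fixed and $p\to\infty$. For $p^k\ll n\ll p^{k+1}$, $k=1,2,\ldots$, this article finds the asymptotic minimax excess error rate over all classification procedures, with its constant. The constant is determined by the best polynomial of degree $k$ for predicting the label from the discriminant score. In this model normal discrimination is minimax for $p\ll n\ll p^2$, and for $p\ll n\ll p^3$ with equally likely classes, although the populations need not be normal. Logistic regression is inefficient at every polynomial sample size $n\gg p$ and minimax at superpolynomial ones. An explicit compromise attains the bound in between.

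## 1. INTRODUCTION AND SUMMARY

Let a case belong to population $y=1$ or $y=0$ with positive probabilities $\pi_1,\pi_0$, and let its measurement vector $x\in\mathbb R^p$ have density

$$h(x)\quad\text{if } y=0,\qquad h(x)e^{\beta'x-\psi(\beta)}\quad\text{if } y=1. \tag{1.1}$$

Here $\psi$ is the cumulant generating function of the *carrier* $h$. The best rule follows the sign of

$$\lambda(x)=\beta_0+\beta'x,\qquad \beta_0\equiv\lambda_0-\psi(\beta),\quad \lambda_0\equiv\log(\pi_1/\pi_0).$$

There are two classical ways to estimate $\lambda(x)$ from $n$ independent training cases $(y_j,x_j)$. *Logistic regression* maximizes the conditional likelihood of the labels. *Normal discrimination* uses the class sizes, the class means and the pooled covariance matrix:

$$\hat\beta=\hat\Sigma^{-1}(\bar x_1-\bar x_0),\qquad \hat\beta_0=\log(n_1/n_0)-\hat\beta'(\bar x_1+\bar x_0)/2 .$$

Efron [7] computed their relative efficiency for normal $h$. He left two questions open: how they compare under other models, and how to choose or compromise between them. For fixed $p$ the usual answer favors logistic regression. It is semiparametrically efficient when $h$ is unknown [4], while normal discrimination is generally inconsistent. The loss that Efron measured therefore appears to be the unavoidable cost of not knowing $h$.

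We show that the answer changes when $p$ is large and the direction of $\beta$ is typical. Let $h$ be *any* log-concave density, with mean $\mu$ and covariance $\Sigma$, all unknown, and let

$$\beta\sim N_p(0,\Delta^2\Sigma^{-1}/p). \tag{1.2}$$

The standardized direction of $\beta$ is then uniform, and the Mahalanobis separation tends to $\Delta>0$. For normal $h$ the risks of the two classical procedures do not depend on direction, so in Efron's setting this averaging changes nothing. Throughout, $\Delta$ and $\pi_1$ are fixed, $p\to\infty$, and $n\gg p$, meaning $n/p\to\infty$.

The *regret* of a fitted rule is its error rate minus that of the best rule. Define

$$\text{Loss}\equiv\frac{n\cdot\text{Regret}}{Kp},\qquad K\equiv\frac{\pi_0\,\varphi(\Delta/2-\lambda_0/\Delta)}{2\Delta},$$

where $\varphi$ is the standard normal density. The asymptotic maximum risk of a procedure is

$$R\equiv\lim_{L\to\infty}\limsup_{p\to\infty}\ \sup_h\ E\min(L,\text{Loss}). \tag{1.3}$$

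The expectation is over $\beta$, the training set and any randomization. The event $\psi(\beta)=\infty$ has vanishing probability, by Lemma 1, and is given loss zero.

Consider the one-dimensional problem

$$t\mid y\sim N(\Delta^2y,\Delta^2),\qquad m_k\equiv\min_{\deg q\le k}E\{y-q(t)\}^2,\qquad m_\infty\equiv E\operatorname{Var}(y\mid t), \tag{1.4}$$

the minimum being over polynomials. Our main result is that, over all classification procedures, linear or not,

$$\boxed{\ \min R=1/m_k\quad\text{when}\quad p^k\ll n\ll p^{k+1},\qquad k=1,2,\ldots\ } \tag{1.5}$$

Logistic regression has $R=1/m_\infty$ for all $n\gg p$. Normal discrimination has

$$R=1/m_1=(1+\pi_0\pi_1\Delta^2)/(\pi_0\pi_1)$$

for $n\ll p^2$, and for $n\ll p^3$ if $\pi_1=\frac12$. These two exponents are sharp. The ratio $m_\infty/m_1$ is Efron's formula [7, (1.10)], which therefore holds in these ranges for every log-concave carrier.

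The efficiency of logistic regression relative to the minimax procedure is $m_\infty/m_k$. For $\pi_1=\frac12$ its values are as follows.

| Sample size | $\Delta=2$ | $\Delta=3$ | $\Delta=4$ |
|---|---|---|---|
| $p\ll n\ll p^3$ | .90 | .64 | .34 |
| $p^3\ll n\ll p^5$ | .97 | .83 | .57 |
| $p^5\ll n\ll p^7$ | .99 | .92 | .72 |

The reason for (1.5) can be stated briefly. The difference of the population means is $\int_0^1\nabla^2\psi(s\beta)\beta\,ds$, and normal discrimination with equal classes replaces this integral by the trapezoid rule. In typical directions, $\nabla\psi$ lies within $O(p^{-k/2})$ of a polynomial map of degree $k$. That error is below the sampling error $(p/n)^{1/2}$ when $n\ll p^{k+1}$, so a rule exact for degree $k$ suffices. When $n\gg p^k$, log-concavity leaves the terms of degree at most $k$ effectively unrestricted, and no procedure can do better.

Efficiency comparisons in fixed dimension were extended in [17] and [14]. Ng and Jordan [16] described a crossover between naive Bayes and logistic regression. Typical projections are known to be nearly normal [5] and to have nearly linear regressions [11, 15], and [8] bounds the departure from proportionality between least squares and generalized linear model coefficients. Random coefficient assumptions like (1.2) are used in [6]. Steps at $n=p^k$ occur for kernel regression in [9], where they concern the approximation error of a particular method. I know of no earlier efficiency bound of the form (1.5).

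Sections 2 and 3 treat error rates and the classical procedures. Section 4 constructs the compromise, Section 5 proves the lower bound, and Section 6 relaxes (1.2).

## 2. ERROR RATE IN THE STANDARD SITUATION

The procedures of Sections 3 and 4 are affine equivariant. We may therefore assume the *standard situation* $\mu=0$, $\Sigma=I$. For later use we allow

$$\beta\sim N_p(0,\Gamma),\qquad \operatorname{tr}\Gamma=\Delta^2,\qquad \|\Gamma\|\le C/p . \tag{2.1}$$

Here $\|\cdot\|$ is the operator norm and $|\cdot|$ is the root sum of squares of an array, so $|\Gamma|^2\le C/p$. Brackets denote contraction: $T[u^r]$ has the vector $u$ in $r$ slots, and $T[A]$ has the matrix $A$ in two slots. We write $E_0,E_1$ for expectations in the two populations, and

$$\delta\equiv(p/n)^{1/2}.$$

Constants $c,C$ do not depend on $p$, $n$ or $h$. Limits are taken along an arbitrary sequence of carriers, and so are uniform in $h$.

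We use four facts about log-concave distributions, a class closed under marginals and exponential tilts.

**(A)** $\operatorname{Var}f(x)\le C\|\operatorname{Cov}x\|\,E|\nabla f(x)|^2$ for locally Lipschitz $f\in L^2$, with $C$ universal. This is the Kannan–Lovász–Simonovits inequality [2, Theorem 1.1]. The earlier bound [13] would cost a power of $\log p$ in our conditions on $n$.

**(B)** For any seminorm $N$ and $s\ge r\ge1$, $\{EN(x)^s\}^{1/s}\le C(s/r)\{EN(x)^r\}^{1/r}$ [3, Chapter 2].

**(C)** Standardized log-concave densities on $\mathbb R^2$ have a common bound $Ce^{-c|x|}$ [12]. If they converge weakly, they converge locally uniformly off the boundary of the convex support of the limit [18].

**(D)** For $n\ge p$ independent standardized log-concave vectors, $\|n^{-1}\sum x_jx_j'-I\|=O_P(\delta)$ [1].

The first cumulant bound below is known; see [2], which builds on work of Song and Zhang. We include its short derivation from (A).

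*Lemma 1:* Fix $a\ge1$. For large $p$ there is a symmetric convex set $B$, lying between the balls of radii $c$ and $C$, with $P(a\beta\notin B)\le e^{-cp}$. For $\eta\in2B$ we have $E_0e^{2|\eta'x|}\le C$ and, for each fixed $j$,

$$|\nabla^j\psi(\eta)[u]|\le C|u|\quad(j\ge2),\qquad |\nabla^j\psi(\eta)[A]|\le C|A|\quad(j\ge3). \tag{2.2}$$

In particular $|\nabla^j\psi(\eta)|^2\le Cp$ for $j\ge2$.

*Proof:* Fix an even integer $r$ and put $N(\eta)=\{E_0(\eta'x)^r\}^{1/r}$. Then $|\eta|\le N(\eta)\le Cr|\eta|$. By (A) and (B), $x'\Gamma x\to\Delta^2$ in every $L^s$. Thus, for large $p$,

$$EN(\beta)^r=(r-1)!!\,E_0(x'\Gamma x)^{r/2}\le(2\Delta\sqrt r)^r .$$

Take $B=\{N\le3a\Delta\sqrt r\}$. Gaussian concentration gives the probability bound. For $\eta\in2B$ and $s\ge r$, the $L^s$ norm of $\eta'x$ is at most $Ca\Delta s/\sqrt r$, with $C$ universal. For $r$ large this gives the exponential moment bound. Since $\psi\ge0$, Cauchy–Schwarz bounds the covariance of the tilt by $\eta$. That tilt, with expectation $E^\eta$, therefore satisfies (A) with a bounded constant.

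Let $P_j(x)$ be the $j$th derivative of $\exp\{u'x-\psi(\eta+u)+\psi(\eta)\}$ at $u=0$. For $j\ge1$ and symmetric $T$ we have $E^\eta P_j=0$ and $\nabla_x\langle T,P_j\rangle=jT[P_{j-1}]$. Induction with (A) gives $E^\eta\langle T,P_j\rangle^2\le C|T|^2$. Hence, for every polynomial $f$,

$$|\nabla^j_\eta E^\eta f|^2=|E^\eta fP_j|^2\le C\operatorname{Var}^\eta f. \tag{2.3}$$

Taking $f=u'x$ proves the first part of (2.2).

For the second part take $f=(x-m)'A(x-m)$, with $m=\nabla\psi(\eta)$ held fixed. Its variance is at most $C|A|^2$, and

$$E^{\eta+u}f=\nabla^2\psi(\eta+u)[A]+d(u)'A\,d(u),\qquad d(u)\equiv\nabla\psi(\eta+u)-m.$$

A derivative of the last term at zero is a sum of arrays $(F_1\otimes F_2)A$. Each $F_i$ is a map $v\mapsto\nabla^l\psi(\eta)[v]$ with $l\ge2$, and so has bounded operator norm. Now (2.3) completes the proof. ∎

When taking expectations over $\beta$, we multiply $\psi$ by a smooth function of the polynomial $N^r$ that equals one on $B$ and vanishes outside $2B$. Each derivative of the product is bounded everywhere by a power of $p$. We may then use (2.2) at $s\beta$, $|s|\le a$, with exponentially small error. Conclusions in probability hold for the original $\psi$.

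*Lemma 2:* Under (2.1) the following hold.

(a) For every $a$, $\sup_{|s|\le a}\|\nabla^2\psi(s\beta)-I\|\to0$ in probability.

(b) For $j\ge3$ and $2\le r\le j$, $\int_0^1|\nabla^j\psi(s\beta)[\beta^r]|^2ds=O_P(p^{-\lceil r/2\rceil})$.

(c) There is a polynomial map $Q$ of degree at most $k$, depending on $h$ and $\Gamma$, with $|\nabla\psi(\beta)-Q(\beta)|^2=O_P(p^{-k})$.

*Proof:* (a) Stein's identity gives $\frac{d}{ds}E\nabla^2\psi(s\beta)=sE\nabla^4\psi(s\beta)[\Gamma]$. So the mean of $\nabla^2\psi(s\beta)$ is within $Cp^{-1/2}$ of $I$. Let $A$ be the deviation from this mean. By (2.2), $\sum_i(\partial_iA)^2\preceq CI$. The Gaussian Poincaré inequality, applied first to $Au$ and then to $A^2$, yields $EA^2\preceq(C/p)I$ and

$$E\|A\|^4\le E|A^2|^2\le|EA^2|^2+(C/p)E\operatorname{tr}A^2\le C/p.$$

The derivative of $\nabla^2\psi(s\beta)$ in $s$ is bounded, so the convergence is uniform in $s$.

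(b) Put $W_{j,r}=\nabla^j\psi(s\beta)[\beta^r]$. Repeated use of Stein's identity writes $EW_{j,r}$ as a bounded combination of expectations of tensors $\nabla^i\psi$, $i\ge j$, each contracted with at least $\lceil r/2\rceil$ copies of $\Gamma$. Use (2.2) for the first copy and Cauchy–Schwarz for the others. This gives $|EW_{j,r}|^2\le Cp^{-\lceil r/2\rceil}$. Since $|W_{j+1,r}|\le|\beta||W_{j+1,r-1}|$, the Gaussian Poincaré inequality gives

$$E|W_{j,r}-EW_{j,r}|^2\le(C/p)\,E\{|W_{j+1,r-1}|^2+|W_{j,r-1}|^2\}+O(e^{-cp}).$$

Induct on $r$, starting from $E|W_{j,1}|^2\le C$.

(c) Let $Q$ be the Hermite expansion of $\nabla\psi$ through degree $k$. The mean square of the remainder is at most $\|\Gamma\|^{k+1}E|\nabla^{k+2}\psi(\beta)|^2\le Cp^{-k}$. ∎

Call a nonrandom sequence $(h,\beta)$ *regular* if $|\beta|\to\Delta$ and the supremum in (a) tends to zero for every $a$. By Lemma 2, a limit proved along all regular sequences holds in probability under (2.1). Along such a sequence,

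$$\psi(s\beta)\to s^2\Delta^2/2,\qquad |\nabla\psi(s\beta)-s\beta|\to0 .$$

Thus $(y,\beta'x)$ converges, with all exponential moments, to the pair $(y,t)$ of (1.4). If $U=u'x$ for unit vectors $u\perp\beta$, then $E_0Ue^{s\beta'x}\to0$ and $E_0(U^2-1)e^{s\beta'x}\to0$. By uniqueness of Laplace transforms, every limit law of $(y,\beta'x,U)$ satisfies

$$E(U\mid y,t)=0,\qquad E(U^2\mid y,t)=1. \tag{2.4}$$

Next let $g=g_p(y,x)$ have bounded eighth moment, with $Eg^2\to v$. Put $S=\sum_j\{x_jg(y_j,x_j)-Exg\}$. Along a regular sequence,

$$|S|^2/(np)\to v\ \text{in probability},\qquad E|S|^4=O(n^2p^2),\qquad \beta'S=O_P(\sqrt n). \tag{2.5}$$

To see this, note that $|x|^2/p\to1$ in $L^2$ by (A). The covariance of a summand therefore has bounded norm and trace $pv+o(p)$. Also $E|xg|^4=O(p^2)$ by (B). Hence $\operatorname{Var}|S|^2=O(np^2+n^2p)$, and (2.5) follows. It also holds if each summand is centered conditionally on $y_j$.

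A rule $\kappa(x)=\pm1$, with $+1$ standing for population 1, has

$$\text{Regret}=\pi_0E_0\big[\,|e^{\lambda(x)}-1|\ ;\ \kappa(x)\lambda(x)<0\,\big]. \tag{2.6}$$

*Lemma 3:* Let $\ell(x)=\alpha_0+\alpha_1\lambda(x)+\alpha'x$ with $\alpha\perp\beta$, and put $\epsilon^2=\alpha_0^2+\alpha_1^2+|\alpha|^2$. Along a regular sequence with $\epsilon\to0$, both the regret of $\operatorname{sgn}(\lambda+\ell)$ and

$$\pi_0E_0\big[\,|\lambda+\ell|\ ;\ \lambda(\lambda+\ell)<0\,\big] \tag{2.7}$$

equal $K(\alpha_0^2+|\alpha|^2)+o(\epsilon^2)$. For every $\epsilon$, and without regularity, (2.7) is at most $C\epsilon^2$ if $|\beta|\in[\Delta/2,2\Delta]$ and $\psi(\beta)$ is bounded.

*Proof:* Write $\alpha'x=|\alpha|U$, and let $f_p(w,u)$ be the density of $(\lambda(x),U)$ under $h$. For $\epsilon\le\frac12$, the two rules disagree only where $|w|\le2\epsilon(1+|u|)$. The envelope in (C) then gives the last assertion. For larger $\epsilon$ use $E_0|\ell|\le C\epsilon$.

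Pass to a subsequence on which $f_p\to f$ and $(\alpha_0,|\alpha|)/\epsilon\to(b_0,b_1)$. The first marginal of $f$ is normal. So every line $w=$ constant meets the interior of the support, and meets its boundary in at most two points. Substitute $w=\epsilon z$. By (C) and dominated convergence, either quantity divided by $\epsilon^2$ tends to

$$\frac{\pi_0}2\int(b_0+b_1u)^2f(0,u)\,du.$$

The functions $\int u^if(w,u)\,du$ are continuous in $w$, so (2.4) applies at $w=0$. Finally, $\int f(0,u)\,du=2K/\pi_0$. ∎

Say that a linear procedure has *index* $v$ if its errors $(d\beta_0,d\beta)$ satisfy

$$|d\beta|^2=\delta^2\{v+o_P(1)\},\qquad |d\beta_0|+|\beta'd\beta|=o_P(\delta).$$

By Lemma 3, its loss then tends to $v$ in probability.

## 3. ASYMPTOTIC RISKS OF THE CLASSICAL PROCEDURES

*Lemma 4:* Under (2.1), logistic regression has index $1/m_\infty$ whenever $n\gg p$.

*Proof:* Work along a regular sequence. Let $z=(1,x')'$, let $\theta^\circ=(\beta_0,\beta')'$, and let $E_n$ denote the sample average. The Hessian of the average negative log likelihood is

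$$H_n(\theta)=E_n\,w(\theta'z)zz',\qquad w(s)=e^s/(1+e^s)^2.$$

We claim that $\|H_n(\theta)-H\|\to0$ in probability, where $H=EH_n(\theta^\circ)$, uniformly on any shrinking ball about $\theta^\circ$.

For unit $u$, split $(u'z)^2$ into $\min\{(u'z)^2,M\}$ and a nonnegative remainder. By symmetrization and contraction, the sample average of the first part, with weight $1$ or $w(\theta^{\circ\prime}z)$, is within $O_P(\sqrt M\delta)$ of its expectation, uniformly in $u$. By (D), applied to each population, $E_n(u'z)^2-E(u'z)^2$ is uniformly $o_P(1)$. Subtraction shows that the remainder averages to at most $C/M+o_P(1)$, uniformly in $u$. Moving $\theta$ changes the weighted first part by at most $ME_n|(\theta-\theta^\circ)'z|=o_P(1)$. Letting $M\to\infty$ proves the claim.

By (2.4), $H$ is within $o(1)$ of a block diagonal matrix. One block is a fixed positive definite $2\times2$ matrix, for the intercept and the direction of $\beta$. The other is $m_\infty I$.

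The average score $\bar S=E_nz\{y-P(y=1\mid x)\}$ has $|\bar S|^2=\delta^2\{m_\infty+o_P(1)\}$ by (2.5). Its component in the first block is $O_P(n^{-1/2})$. By convexity, with probability tending to one the estimate exists within $C|\bar S|$ of $\theta^\circ$. Its error is then $H^{-1}\bar S+o_P(\delta)$. ∎

*Lemma 5:* Under (2.1), normal discrimination has index $1/m_1$ when $p\ll n\ll p^2$. If $\pi_1=\frac12$, this holds when $p\ll n\ll p^3$.

*Proof:* Let $\mu_y,\Sigma_y$ be the population moments, and put $G(s)=\nabla\psi(s\beta)$. Define

$$b\equiv\mu_1-\mu_0-(\pi_1\Sigma_1+\pi_0\Sigma_0)\beta=G(1)-G(0)-\pi_1G^{(1)}(1)-\pi_0G^{(1)}(0).$$

By (D) and Lemma 2(a), $\|\hat\Sigma-I\|\to0$ in probability. In the identity $\hat\Sigma\,d\beta=\bar x_1-\bar x_0-\hat\Sigma\beta$, centering $\hat\Sigma$ at the true means costs $O_P(\delta^2)$. Replacing $n_y$ by $n\pi_y$ costs $o_P(\delta)$. Therefore

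$$d\beta=b+S/n+o_P(\delta+|b|), \tag{3.1}$$

where $S$ is as in (2.5) with

$$g=\frac y{\pi_1}-\frac{1-y}{\pi_0}-\beta'(x-\mu_y),\qquad Eg^2\to\frac1{\pi_0\pi_1}+\Delta^2=\frac1{m_1}.$$

The expression for $b$ vanishes when $G$ is linear. If $\pi_1=\frac12$, it also vanishes when $G$ is quadratic. Taylor's formula and Lemma 2(b) give $|b|^2=O_P(p^{-1})$ in general and $|b|^2=O_P(p^{-2})$ for equal classes. In the stated ranges, $|b|=o_P(\delta)$.

Since $\bar x_1+\bar x_0=\beta+o_P(1)$,

$$d\beta_0=\{\psi(\beta)-\tfrac12\beta'G(1)\}-\tfrac12\beta'd\beta+O_P(n^{-1/2})+o_P(|d\beta|). \tag{3.2}$$

The term in braces is the trapezoid error for $\beta'G$. It is $O_P(1/p)$ by Lemma 2(b) with $j=r=3$, and hence is $o_P(\delta)$. ∎

*Theorem 1:* Assume (1.1) and (1.2), with $h$ log-concave. The loss of logistic regression tends in probability to $1/m_\infty$ for $n\gg p$. The loss of normal discrimination tends to $1/m_1$ in the ranges of Lemma 5. Both limits are uniform in $h$. For some carriers the latter loss tends to infinity when $n\gg p^2$ and $\pi_1\ne\frac12$, or when $n\gg p^3$ and $\pi_1=\frac12$.

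*Proof:* Only the last statement remains. Let $h$ have independent standardized Beta(2,1) coordinates. Their third and fourth cumulants $c_3,c_4$ are nonzero, and

$$b_i=c_3(\tfrac12-\pi_1)\beta_i^2+c_4(\tfrac16-\tfrac12\pi_1)\beta_i^3+O(\beta_i^4).$$

By the law of large numbers, both $b$ and its component orthogonal to $\beta$ have squared length of exact order $p^{-1}$ if $\pi_1\neq\frac12$, and $p^{-2}$ if $\pi_1=\frac12$. Equations (3.1) and (3.2) hold for all $n\gg p$. Lemma 3 then makes the regret at least $c|b|^2\gg\delta^2$, with probability tending to one. ∎

## 4. A COMPROMISE PROCEDURE

Return to (1.2). We first construct two quadrature rules that agree on polynomials of degree $k$.

Let $q$ attain $m_k$. Given $y$, write $t=\Delta^2y+\Delta Z$ with $Z$ standard normal, and put

$$w_\rho=\exp\{(\rho-y)\Delta Z-(\rho-y)^2\Delta^2/2\}.$$

The derivatives of $w_\rho$ at $\rho=y$ are nonzero multiples of the Hermite polynomials in $Z$. So there are functionals $J_yF=\sum_{i\le k}c_{yi}F^{(i)}(y)$, acting on functions of $\rho$, with

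$$J_1w=\pi_1\{1-q(t)\}/m_k,\qquad J_0w=\pi_0\,q(t)/m_k.$$

Every polynomial $F$ of degree at most $k$ can be written as

$$F(\rho)=Ef(\Delta^2\rho+\Delta Z)=E\{w_\rho f(t)\mid y\}$$

for another such polynomial $f$. The normal equations for $q$ give $m_k(J_1F-J_0F)=E\{y-q(t)\}f(t)=0$. They also give $J_11=1$.

Fix $0<\epsilon<1/k$. Define a signed measure $\nu_y$ on the points $|y-i\epsilon|$, $i=0,\ldots,k$, by letting $\int F\,d\nu_y$ be $J_y$ of the polynomial that interpolates $F$ there. Then

$$\nu_0\text{ and }\nu_1\text{ have mass one and the same first }k\text{ moments.} \tag{4.1}$$

As $\epsilon\to0$, differences converge to derivatives, so

$$v_\epsilon\equiv\sum_y\frac1{\pi_y}\iint e^{\Delta^2(\rho-y)(\tilde\rho-y)}d\nu_y(\rho)\,d\nu_y(\tilde\rho)\ \longrightarrow\ \sum_y\frac{E\{(J_yw)^2\mid y\}}{\pi_y}=\frac1{m_k}. \tag{4.2}$$

For an integer $M$, the *compromise procedure of degree $k$* is as follows.

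1. From the first $\lceil\epsilon n\rceil$ cases, compute the logistic fit $\bar\lambda(x)=\bar\beta_0+\bar\beta'x$, and the sample mean $\bar\mu$ and covariance $\bar\Sigma$ of population 0.

2. In the inner product $u'\bar\Sigma v$, draw $\zeta_1,\ldots,\zeta_M$ independently and uniformly among the vectors orthogonal to $\bar\beta$ and of the same length. Put $\zeta_{-i}=-\zeta_i$ and
$$\eta_i(\rho)=\rho\bar\beta+(1-\rho^2)^{1/2}\zeta_i .$$

3. Take the mean of the remaining cases from population $y$, with weights proportional to $\exp\{(\eta_i(\rho)-y\bar\beta)'x_j\}$. Average over the $2M$ values of $i$, and call the result $\hat G_y(\rho)$.

4. Classify by the sign of $\bar\lambda(x)+d'(x-\bar\mu)$, where
$$d=\bar\Sigma^{-1}\Big(\int\hat G_1\,d\nu_1-\int\hat G_0\,d\nu_0\Big).$$

This takes one logistic fit and $4M(k+1)$ weighted means. The measures $\nu_y$ may be computed from the first-step estimates of $\Delta$ and $\pi_1$. Then (4.1) remains exact and the weights converge, which is all that the proof needs.

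*Theorem 2:* Assume (1.1) and (1.2), with $h$ log-concave and $p\ll n\ll p^{k+1}$. The procedure has index $(v_\epsilon+r_{\epsilon,M})/(1-\epsilon)$, where $|r_{\epsilon,M}|\le C_\epsilon/M$. For suitable sequences $\epsilon\to0$ and $M\to\infty$, its loss tends in probability to $1/m_k$, uniformly in $h$.

*Proof:* Fix $\epsilon$ and $M$. In the standard situation, $|\bar\beta-\beta|$, $|\bar\mu|$ and $\|\bar\Sigma-I\|$ are $O_P(\delta)$.

Generate $\bar\Sigma^{1/2}\zeta_i$ by projecting a standard normal vector orthogonally to $\bar\Sigma^{1/2}\bar\beta$ and rescaling. Use the same normal vectors, with $(\beta,I)$ in place of $(\bar\beta,\bar\Sigma)$, to define $\zeta_i^\circ$ and $\eta_i^\circ(\rho)$. Then $|\eta_i-\eta_i^\circ|=O_P(\delta)$.

Each $\eta_i^\circ(\rho)$ has length $|\beta|$ and a rotation invariant law, so *it is distributed as $\beta$*. With $a$ large in Lemma 1, all tilts used below, including those needed for eighth moments, lie in $2B$ with probability tending to one.

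*Bias.* Given steps 1 and 2, the weighted mean in step 3 estimates $\nabla\psi\{\eta_i+y(\beta-\bar\beta)\}$. By Lemma 2(a), (2.2) and Lemma 2(c), this target equals

$$Q(\eta_i^\circ)+(\eta_i-\eta_i^\circ)+y(\beta-\bar\beta)+O_P(p^{-k/2})+o_P(\delta).$$

The term $O_P(p^{-k/2})$ is $o_P(\delta)$, because $n\ll p^{k+1}$. On averaging over $\pm i$, the odd powers of $(1-\rho^2)^{1/2}$ cancel. The first two terms then form a polynomial in $\rho$ of degree at most $k$, the same for both populations. By (4.1), the targets contribute $\beta-\bar\beta+o_P(\delta)$ to $d$. This cancels the error in $\bar\beta$.

*Variance.* Let $w_{y,i,\rho}(x)$ be the weight in step 3, divided by its expectation in population $y$. Its sample average is $1+O_P(n^{-1/2})$, and the targets have bounded length. The error in $\bar\beta+d$ is therefore

$$S/\{(1-\epsilon)n\}+o_P(\delta),$$

where $S$ is the sum in (2.5) over the remaining cases, with

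$$g(y,x)=\frac{2y-1}{\pi_y}\cdot\frac1{2M}\sum_i\int w_{y,i,\rho}(x)\,d\nu_y(\rho).$$

Any fixed linear combination $\eta$ of $\beta$ and the $\zeta_i^\circ$ is a bounded multiple of a vector distributed as $\beta$. So $\psi(\eta)=|\eta|^2/2+o_P(1)$ by Lemma 2(a). Two weights with ideal points $\eta,\tilde\eta$ consequently satisfy

$$\begin{aligned}E_y(w\tilde w)&=e^{\psi(\eta+\tilde\eta-y\beta)-\psi(\eta)-\psi(\tilde\eta)+\psi(y\beta)}+o_P(1)\\&=e^{(\eta-y\beta)'(\tilde\eta-y\beta)}+o_P(1).\end{aligned}$$

Unless their indices agree up to sign, the exponent tends to $\Delta^2(\rho-y)(\tilde\rho-y)$. The exceptional pairs form a fraction $1/M$ and have bounded limits. Thus $Eg^2\to v_\epsilon+r_{\epsilon,M}$, and (2.5) gives the required behavior of the slope.

The intercept error is $\bar\beta_0-\beta_0-d'\bar\mu$, which is $o_P(\delta)$ by Lemma 4. This proves the first statement. Since the convergence is uniform in $h$ for each $(\epsilon,M)$, the second follows from (4.2) by a diagonal choice. ∎

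## 5. THE MINIMAX RISK

We now put a prior on the carrier and integrate by parts, as in the van Trees inequality [10]. Integrating in the direction of the new observation allows us to treat arbitrary rules.

*Theorem 3:* Assume (1.1) and (1.2), with $h$ ranging over the log-concave densities. If $n\gg p^k$, $k\ge1$, every classification procedure has $R\ge1/m_k$. This remains true with $\liminf$ in (1.3), for randomized procedures, and when $\Delta$ and $\pi_1$ are known.

*Proof:* **The prior.** Put $\sigma^2=(np^k)^{-1/2}$, so that $n\sigma^2\to\infty$ and $p^k\sigma^2\to0$. For $i=1,\ldots,k+1$, let $T_i$ be an array of order $i$ with independent $N(0,\sigma^2)$ entries. Write $\|T_i\|$ for the supremum of its multilinear form over unit vectors. A net argument gives a constant $C_0$ such that $\|T_i\|\le C_0\sigma\sqrt p$ with probability tending to one.

Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define

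$$h_T(x)\propto e^{-|x|^2/2+V(x)},\qquad V(x)=\chi(x)\sum_{i=1}^{k+1}T_i[x^i].$$

Here $\chi(x)=\chi_0(|x|^2/2p)$ if $k\ge2$, and $\chi\equiv1$ if $k=1$. We use only those $T$ with all $\|T_i\|\le2C_0\sigma\sqrt p$. For them, differentiation gives

$$\|\nabla^2V\|\le\epsilon,\qquad|\nabla V(0)|\le\epsilon,\qquad|V(x)|\le\epsilon(1+|x|^2), \tag{5.1}$$

where $\epsilon\equiv C\sigma p^{k/2}\to0$. So $h_T$ is log-concave. By the Brascamp–Lieb and Cramér–Rao inequalities, its covariance $\Sigma$ and the covariances of all its tilts are $I+O(\epsilon)$.

Its mean satisfies $\mu=E_0\nabla V$, so $|\mu|=o(\sqrt p)$. When $k=1$, $\nabla V$ is affine and $|\mu|=O(\epsilon)$. In every case,

$$p(1+|\mu|)=o(\sqrt{np}). \tag{5.2}$$

Given $T$, draw $\beta$ from (1.2). Let $\Pi$ be the joint density of $\omega=(\beta,T)$, and put

$$\xi(\omega)=\chi_0\{4(|\beta|/\Delta-1)\}\ \chi_0(\beta'\mu)\prod_i\chi_0\{\|T_i\|/(C_0\sigma\sqrt p)\}.$$

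Since $|\beta|\to\Delta$ and $\beta'\mu\to0$ in probability, $\xi=1$ with probability tending to one. The bounds below are uniform on the compact support of $\xi$.

**The least favorable directions.** Write $q(t)=\sum_{i=0}^kq_it^i$ for the polynomial attaining $m_k$. Let $D$ be the vector of operators

$$D_l=\frac\partial{\partial\beta_l}-\sum_{i=0}^kq_i\,\big\langle e_l\otimes\beta^{\otimes i},\nabla_{T_{i+1}}\big\rangle,\qquad l=1,\ldots,p,$$

where $e_l$ is the $l$th coordinate vector. The coefficients do not involve $T$. Hence $\int D_lF\,d\omega=0$ for every Lipschitz $F$ with compact support.

Put $A=x\{y-\chi(x)q(\beta'x)\}$. The density $f_\omega(y,x)$ of one case and the discriminant satisfy

$$D\log f_\omega=A-E(A\mid y),\qquad D\lambda(x)=x-E_1A+E_0A.$$

For unit $u$, $E(u'A)^2\le C(1+|\mu|)^2$. Thus $|E_yA|=o(\sqrt p)$. Also, for a fixed function $F(x)$,

$$|DE_0F|=|\operatorname{Cov}_0(F,A)|\le C(1+|\mu|)(\operatorname{Var}_0F)^{1/2}. \tag{5.3}$$

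Apart from a constant,

$$-2\log\Pi=\sum_i|T_i|^2/\sigma^2+p\,\beta'\Sigma\beta/\Delta^2-\log\det\Sigma.$$

Applying $D$ to the first term gives a vector of length $O(\sqrt p/\sigma)=o(\sqrt{np})$. For the other two, use (5.3) with $F=\{\beta'(x-\mu)\}^2$ and $F=(x-\mu)'\Sigma^{-1}(x-\mu)$. The resulting lengths are $O\{p(1+|\mu|)\}$. Similarly $|D\xi|\le C\{1+|\mu|+1/(\sigma\sqrt p)\}$. By (5.2),

$$|D(\xi\Pi)|/\Pi=o(\sqrt{np}). \tag{5.4}$$

**Integration by parts.** In view of (2.6), draw the new observation $x$ from $h_T$, independently of the training set given $\omega$. Let $\kappa=\pm1$ be the decision, and define

$$S=\sum_{j=1}^nD\log f_\omega(y_j,x_j),\qquad\tau^2=\frac p{nm_k},\qquad W=\frac{\lambda(x)}\tau,\qquad Z=\frac{\tau S'(x-\mu)}p.$$

Fix $L\ge1$, and let $\mathcal S$ be the slab $|W|\le L+1$. Constants may now depend on $L$. For any vector $b=b(\omega)$,

$$P_0(\mathcal S)\le C\tau,\qquad E_0\big[|b'(x-\mu)|;\mathcal S\big]\le C\tau|b|,\qquad E_0\Big[\Big|\frac{|x|^2}p-1\Big|;\mathcal S\Big]=o(\tau). \tag{5.5}$$

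The first two bounds follow from (C). For the third, condition on $\beta'x$, which is bounded on $\mathcal S$. By (5.1), the conditional density of the orthogonal component $x_\perp$ is at most $e^{C\epsilon(p+|x_\perp|^2)}$ times the standard normal density. Chi-squared tail bounds then show that $|x|^2/p\to1$ in conditional mean.

Let $\gamma$ be smooth and even, equal to one on $[0,L]$, decreasing to zero on $[L,L+1]$ and zero beyond, with $|\gamma'|\le2$. Apply $D_l$ to

$$(x-\mu)_l\ \gamma(W)\ \xi\Pi\ h_T(x)\prod_jf_\omega(y_j,x_j),$$

sum over $l$, and integrate over $\omega$. The result is zero. Multiply by $\kappa$, which does not depend on $\omega$, and integrate over the observations and any randomization. Four terms arise.

- Differentiating $\gamma(W)$ gives $(p/\tau)E\xi\kappa\gamma'(W)+o(p)$, by (5.5).
- Differentiating the training likelihood gives $(p/\tau)E\xi\kappa\gamma(W)Z$.
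- Differentiating $\xi\Pi$ gives $o(\tau\sqrt{np})=o(p)$, by (5.4) and (5.5).
- Differentiating $(x-\mu)h_T(x)$ gives an integrand bounded by $C(p+|x|^2)$ on $\mathcal S$. Its contribution is $O(\tau p)=o(p)$.

Consequently,

$$E\xi\kappa\gamma(W)Z=-E\xi\kappa\gamma'(W)+o(\tau). \tag{5.6}$$

**The regret.** We need two limits. Given $T$, Lemma 2 applies after standardizing $h_T$. The density of $\lambda(x)$ near zero is bounded, and tends in probability to $2K/\pi_0$. Since $\int|\gamma'|=2$,

$$E\xi|\gamma'(W)|=4K\tau/\pi_0+o(\tau). \tag{5.7}$$

Next apply (2.5) with $g=y-\chi(x)q(\beta'x)$, for which $Eg^2\to m_k$. Replacing the factor $x$ in $A$ by $x-\mu$ changes $S$ by $o(\sqrt{np})$ in $L^4$. So the linear function $\ell(x)=\tau Z$ has standardized slope of length $\tau\{1+o_P(1)\}$. Its component in the direction of the discriminant is $o_P(\tau)$, and its length divided by $\tau$ has bounded fourth moment. Lemma 3, whose last assertion supplies uniform integrability, gives

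$$E\big[\xi|W+Z|\ ;\ W(W+Z)<0\big]=K\tau/\pi_0+o(\tau). \tag{5.8}$$

Let $\mathbf 1$ be the indicator of a wrong decision, $\kappa W<0$. Pointwise,

$$\begin{aligned}2|W|\mathbf 1=|W|-\kappa W&\ge\kappa Z+|W|-|W+Z|\\&=\kappa Z-Z\operatorname{sgn}W-2|W+Z|\,1\{W(W+Z)<0\}.\end{aligned}$$

Multiply by $\xi\gamma(W)$ and take expectations. The term $Z\operatorname{sgn}W$ drops out because $E(S\mid\omega,x)=0$. Use (5.6)–(5.8) and the identity $-\kappa\gamma'(W)=|\gamma'(W)|(1-2\cdot\mathbf 1)$. This yields

$$E\,\xi\{\gamma(W)|W|+|\gamma'(W)|\}\mathbf 1\ge K\tau/\pi_0+o(\tau).$$

The expression in braces vanishes off $\mathcal S$ and is at most $(1+2/L)|W|$. On $\mathcal S$ we have $|e^{\lambda(x)}-1|=\tau|W|\{1+o(1)\}$. Hence the part of the loss that comes from $\mathcal S$ in (2.6) has $\xi$-weighted expectation at least

$$\frac{1+o(1)}{(1+2/L)\,m_k}.$$

By (5.5), this part is bounded by a constant depending on $L$, so it survives a sufficiently high truncation in (1.3). The supremum over $h$ is at least this weighted average over $T$. Letting $L\to\infty$ completes the proof. ∎

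Theorems 2 and 3 prove (1.5).

*Corollary:* In the same model, normal discrimination is asymptotically minimax in the ranges of Lemma 5. Logistic regression is not asymptotically minimax if $p\ll n\le p^a$ for a fixed $a$. It is asymptotically minimax if $\log n/\log p\to\infty$.

*Proof:* The first statement follows from Theorem 1 and Theorem 3 with $k=1$. The logistic function $E(y\mid t)$ is not a polynomial, so $m_k>m_\infty$ for every $k$, and Theorem 2 gives the second. Polynomials are dense in $L^2$ of the normal mixture (1.4), so $m_k\downarrow m_\infty$, and Theorem 3 gives the third. ∎

When $\pi_1=\frac12$, symmetry gives $m_{2k}=m_{2k-1}$. This is why the table in Section 1 changes only at odd powers of $p$.

## 6. OTHER DISTRIBUTIONS OF THE DIRECTION

The gain over logistic regression does not require the direction to be exactly uniform. Suppose that in standardized coordinates $\beta$ satisfies (2.1), with $\Gamma$ unknown. This covers independent, identically distributed normal coefficients in the original coordinates when $\Sigma$ has bounded condition number. Lemmas 4 and 5 were proved at this level of generality, so Efron's formula holds in the same ranges.

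*Theorem 4:* Assume (1.1) and (2.1), with $h$ log-concave, $k\ge1$ and $p\ll n\ll p^{k+2}$. Use the compromise procedure of degree $2k$ with every $\zeta_i$ set to zero. If $\epsilon\to0$ sufficiently slowly, its loss tends in probability to $1/m_{2k}<1/m_\infty$, uniformly in $h$ and $\Gamma$.

*Proof:* In the proof of Theorem 2 the ideal points are now $\rho\beta$. Replace $Q(\eta_i^\circ)$ by the Taylor polynomial of degree $2k$ of $\rho\mapsto\nabla\psi(\rho\beta)$. By Lemma 2(b) with $r=2k+1$, the remainder has squared length $O_P(p^{-k-1})=o_P(\delta^2)$. The variance calculation involves only multiples of $\beta$, and gives $Eg^2\to v_\epsilon$. The rest of the proof is unchanged. ∎

The constant in Theorem 4 is not claimed to be minimax. The results also do not cover discrete carriers, sample sizes proportional to $p$, or directions specially aligned with the carrier, such as a sparse $\beta$ with independent nonnormal coordinates. Under (1.2) with $n$ of exact order $p^k$, $k\ge2$, they place the minimax risk between $1/m_{k-1}$ and $1/m_k$.
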